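# Exact learning of monotone term decision lists: a superpolynomial lower bound and a quasi-polynomial algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone term decision list is a decision list whose tests are conjunctions of unnegated variables. Guijarro, Lavín and Raghavan [GLR] showed that some subclasses of these lists can be learned with membership and equivalence queries. Here we determine whether the whole class is properly learnable in polynomial time. It is not, and the proof needs no complexity assumption. To learn lists of length $n$ on $n$ variables, using lists of length up to $n^{c\log n/\log\log n}$ as hypotheses, one needs $2^{n^c}$ queries, for an absolute constant $c>0$. We also give an algorithm that, with other hypotheses, learns every list of length $m$ with $m^{O(\log n)}$ queries in time $m^{O(\log^2 n)}$. Earlier algorithms for this class take time exponential in the number of alternations of the labels.

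## 1 Introduction

Decision lists are due to Rivest [R]. Here we study lists whose tests are monotone terms of unbounded width. Every boolean function has such a list. Monotone DNF formulas are the special case in which every label except the default is 1, and Angluin [A] showed that they are properly learnable in polynomial time with membership and equivalence queries. Does this remain true when the labels may alternate?

The study of this question goes back to Guijarro, Lavín and Raghavan [GLR], who introduced the class in 1997. They showed that

- lists with a constant number of terms are properly learnable in polynomial time with membership queries;
- equivalence queries alone do not suffice;
- a subclass, called disj-MDL, is learnable when both kinds of queries are available.

These results leave open the case of the whole class with both kinds of queries. Takimoto, Sakai and Maruoka [TSM] and Bshouty [Bs] gave algorithms for combinations of a few monotone DNF formulas. On a list of length $m$ whose labels form $d$ runs, the bound of [Bs] is $O(n^2)(m/d+1)^d$, which is exponential in $m$ in the worst case. General methods for DNF, such as [KS], take time exponential in a fixed power of $n$. To our knowledge, neither a superpolynomial lower bound nor a quasi-polynomial algorithm was known. We give both.

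- We show that a proper learner must either use hypotheses of length $n^{\Omega(\log n/\log\log n)}$ or ask $2^{n^{\Omega(1)}}$ queries, already for targets of length $n$ (Theorem 1). This holds for randomized learners with unlimited computing time. In particular, the class has no polynomial certificates.
- We give a deterministic improper learner that asks $m^{O(\log n)}$ queries and runs in time $m^{O(\log^2 n)}$, whatever the width of the terms and the number of alternations (Theorem 2).

For the lower bound we construct a function that has no short list, although a random short list computes it at any fixed point with exponentially small error. The passage from such a function to a query lower bound is the certificate argument of [HPRW] and [H].

The algorithm computes the value at a point by a majority vote over some of its lower neighbours. Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW] used such votes for functions of low sensitivity. Our targets can have sensitivity $n$, so the voters themselves have to be learned.

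## 2 Preliminaries

### 2.1 Definitions

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. We identify an assignment with the set of variables that it sets to 1, and a monotone term with the set of its variables. Thus $y$ satisfies $t$ if and only if $t\subseteq y$. We write $y-j$ for $y\setminus\{j\}$. The variables of a set $X$ that $y$ *misses* are those of $X\setminus y$.

### 2.2 Lists and queries

A *partial list* is a sequence $L=(t_1,b_1),\dots,(t_m,b_m)$ of monotone terms with labels $b_i\in\{0,1\}$. Its *length* is $|L|=m$. It *fires* on $y$ if some $t_i\subseteq y$, and in that case $L(y)=b_i$ for the least such $i$. A *monotone term decision list*, or simply a *list*, is a partial list with $t_m=\emptyset$. We denote concatenation by a comma, and for a term $t$ we put
$$t\wedge L=(t\cup t_1,b_1),\dots,(t\cup t_m,b_m).$$

We use the exact learning model of [A]. A *membership query* at $y$ returns the value $f(y)$ of the target. An *equivalence query* with hypothesis $h$ returns "yes" if $h$ computes $f$. Otherwise it returns a point, chosen by the teacher, where they differ. The learner succeeds when it receives "yes". It is *proper* if all its hypotheses are lists, which may be longer than the target.

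The class of lists has *polynomial certificates* [HPRW] if there are polynomials $p,q$ with the following property. Every function on $n$ variables that has no list of length at most $p(m,n)$ has a set of at most $q(m,n)$ points on which no list of length at most $m$ agrees with it.

## 3 Time stamps

We need a relation that has a maximum on every admissible set, and in which every small admissible set can be beaten by a new element. The bounded time stamps of Israeli and Li [IL] achieve this with nested cycles of length three. We use cycles of length four, so that a set is admissible as soon as all its pairs are.

Fix an integer $w\ge 8$. Consider the tree whose *nodes* are the strings over $\mathbb Z_4$ of length at most $w$. Its *leaves* are the strings of length $w$. For a leaf $\lambda$, let $path(\lambda)$ be the set of its $w$ nonempty prefixes, and let $par(\lambda)$ be the parity of its last digit. The *opposite* of a node $v=uc$, with $c\in\mathbb Z_4$, is the node $\bar v=u(c+2)$.

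**Definition 3.1** *Let $\lambda\ne\mu$ be leaves, with digits $c$ and $c'$ at the first position where they differ. They* conflict *if $c'=c+2$. The leaf $\mu$* beats *$\lambda$ if $c'=c+1$.*

So two distinct leaves either conflict, or exactly one of them beats the other. They conflict exactly when $v\in path(\lambda)$ and $\bar v\in path(\mu)$ for some $v$.

**Example.** Take four leaves that begin with $0,1,2,3$. Each beats the preceding one, and the first beats the last. The first conflicts with the third, and the second with the fourth.

**Lemma 3.1** *Let $P$ be a conflict-free set of leaves.*

1. *If $P\neq\emptyset$, some member of $P$, called its* leader, *beats all the others.*
2. *If $|P|<w$, then for each $b\in\{0,1\}$ there is a leaf $\mu$ with $par(\mu)=b$ that beats every member of $P$.*

**Proof.** Call a node *occupied* if it is a prefix of a member of $P$. Opposite nodes are not both occupied. Hence an occupied internal node has either one occupied child, or two, with last digits $c$ and $c+1$. Walk down from the root, taking the only occupied child in the first case and the child $c+1$ in the second. The leaf reached beats every other member of $P$. This proves (1).

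Statement (2) is clear if $P=\emptyset$. Otherwise, each node of the walk with two occupied children leaves behind at least one member of $P$. So some node $v$ of the walk, of depth at most $|P|-1$, has a single occupied child $vc$. Every leaf below $v(c+1)$ beats the members of $P$ below $v$. It beats the other members at the same positions as the leader does. Since $v(c+1)$ has depth at most $|P|<w$, the last digit can be chosen freely. □

## 4 A function defined by time stamps

An assignment will describe a set of leaves, and our function will return the parity of their leader. The encoding is chosen so that an exact test for the presence of a leaf is expensive, while a randomized test is cheap.

Put
$$K=2^{\lceil w\log w\rceil},\qquad N=K^4 .$$
Since $w\ge8$, we have
$$4^w w^2\le K,\qquad (6w+3)^w\le K^2. \tag{1}$$
Let $\mathcal G$ be a pairwise independent family of $N^2$ functions from $[N]$ to $[K]$, counted with multiplicity. For instance, take the affine maps of the field with $N$ elements, truncated to $\log K$ bits (see [CW]).

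**Lemma 4.1** *If $Z\subseteq[N]$ and $|Z|\ge K^3$, then $g(Z)=[K]$ for all but a fraction $1/K$ of the $g\in\mathcal G$.*

**Proof.** Fix $k\in[K]$ and take $g$ at random. The number of $a\in Z$ with $g(a)=k$ has mean at least $K^2$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $K^{-2}$. Sum over $k$. □

We use two kinds of variables.

- For each node $v$ other than the root and each *slot* $j\in[w]$, there is a *block* $X_{v,j}=\{x_{v,j,a}:a\in[N]\}$.
- For each leaf $\lambda$ and each $g\in\mathcal G$, there is a variable $\tau_{\lambda,g}$, called a *tag* of $\lambda$.

There are at most $2w4^w$ blocks. By (1) there are at most $K^{16}$ variables in all.

**Definition 4.1** *The* units *of a leaf $\lambda$ are the terms*
$$U(\lambda,g,j,a)=\{\tau_{\lambda,g}\}\cup\bigcup_{v\in path(\lambda)}\bigl(X_{v,j}\setminus\{x_{v,j,a}\}\bigr),$$
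*for $g\in\mathcal G$, $j\in[w]$ and $a\in[N]$. The* guards *are the terms*
$$\{\tau_{\lambda,g}\}\cup\{x_{\bar v,j,a}: g(a)=k\},$$
*for all leaves $\lambda$ and all $g\in\mathcal G$, $v\in path(\lambda)$, $j\in[w]$ and $k\in[K]$.*

*A leaf is* active *in $y$ if $y$ contains one of its units. The set $y$ is* free *if it contains no guard.*

**Lemma 4.2** *Let $y$ be free. If $y$ contains a tag of $\lambda$, then $y$ misses at least $K$ variables of $X_{\bar v,j}$, for every $v\in path(\lambda)$ and every $j$. In particular, the leaves active in $y$ form a conflict-free set.*

**Proof.** Let $\tau_{\lambda,g}\in y$. For each $k\in[K]$ the set $y$ misses some $x_{\bar v,j,a}$ with $g(a)=k$, and these $K$ variables are distinct. If an active leaf had $\bar v$ on its path, then for some $j$ the set $y$ would miss at most one variable of $X_{\bar v,j}$. □

By Lemmas 3.1 and 4.2 the following function is well defined.

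**Definition 4.2**
$$F(y)=\begin{cases}1&\text{if } y \text{ is not free,}\\ 0&\text{if } y \text{ is free and no leaf is active,}\\ par(\lambda)&\text{if } y \text{ is free and }\lambda\text{ is the leader of the active leaves.}\end{cases}$$

## 5 Main Result

### 5.1 A random short list computes $F$ at any given point

Once one child of a node is known to have no active leaf below it, the other three can be examined in a fixed order. Our list uses a randomized test to find such a child at each node. We assemble it along the tree, by prefixing the lists of subtrees with a test and concatenating them. This is the kind of inductive description that Galesi [Ga] gave for Blum's translation [Bl] of decision trees into decision lists.

**Lemma 5.1** *There is a random list $\mathbf L$, always of length at most $K^{16}$, such that for every $y$*
$$\Pr[\mathbf L(y)\ne F(y)]\le K2^{-K}.$$

**Proof.** Split each block $X_{v,j}$ into two *parts* $X^0_{v,j}$ and $X^1_{v,j}$, placing each variable by an independent fair coin. We define a partial list $L_v$ for every node $v$.

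If $\lambda$ is a leaf, $L_\lambda$ consists of all the units of $\lambda$, each with label $par(\lambda)$.

If $v$ is internal, $L_v$ begins with the $2w$ partial lists
$$X^e_{v0,j}\wedge(L_{v1},L_{v0},L_{v3}),\qquad j\in[w],\ e\in\{0,1\}, \tag{2}$$
in any order, and ends with
$$L_{v3},L_{v2},L_{v1}. \tag{3}$$

The list $\mathbf L$ consists of all the guards with label 1, then the partial list of the root, then $(\emptyset,0)$.

Each $L_\lambda$ has length $wN^3$, and the length grows by a factor $6w+3$ at each level. So by (1)
$$|\mathbf L|\le 4^ww^2N^2K+wN^3(6w+3)^w+1\le K^{10}+K^{15}+1\le K^{16}.$$

Fix $y$. If $y$ is not free, then $\mathbf L(y)=F(y)=1$, so assume that it is free. Call a block *misleading* if $y$ misses at least $K$ of its variables and yet contains one of its parts. This requires all the missed variables to fall in the same part, which has probability at most $2\cdot2^{-K}$. Hence some block is misleading with probability at most $4w4^w2^{-K}\le K2^{-K}$. The lemma now follows from the next claim, applied to the root.

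**Claim 1** *Suppose that no block is misleading, and let $P_v$ be the set of active leaves with prefix $v$. Then $L_v$ fires on $y$ if and only if $P_v\ne\emptyset$, and in that case it returns the parity of the leader of $P_v$.*

**Proof.** Every term of $L_v$ contains a unit of a leaf with prefix $v$. So $L_v$ does not fire if $P_v=\emptyset$. For $P_v\neq\emptyset$ we use induction on the height of $v$.

**Basis:** If $v$ is a leaf, the claim holds by the definition of $L_v$.

**Step:** Let $C=\{c:P_{vc}\ne\emptyset\}$. By Lemma 4.2, $C$ is a singleton or a pair $\{c,c+1\}$. In the second case the leader of $P_v$ is the leader of $P_{v(c+1)}$.

Suppose first that $y$ contains some part $X^e_{v0,j}$. This block is not misleading, so $y$ misses fewer than $K$ of its variables. By Lemma 4.2, $2\notin C$. Thus $C$ is $\{1,0\}$, $\{0,3\}$, or a singleton in $\{1,0,3\}$. The first of the partial lists (2) whose prefix is contained in $y$ behaves on $y$ as $L_{v1},L_{v0},L_{v3}$. By the inductive hypothesis it fires and returns the required value.

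Suppose now that $y$ contains no part $X^e_{v0,j}$. A set that misses at most one variable of a block contains one of its parts, so $0\notin C$. Thus $C$ is $\{3,2\}$, $\{2,1\}$, or a singleton in $\{3,2,1\}$. None of the partial lists (2) fires, and by the inductive hypothesis (3) returns the required value. □

This completes the proof of Lemma 5.1. □

### 5.2 No short list computes $F$ everywhere

**Lemma 5.2** *Every list that computes $F$ has length greater than $K^w/4$.*

**Proof.** Suppose that $L$ computes $F$ and $|L|\le K^w/4$. We first remove the terms that carry much information by a random restriction, a standard step in lower bound proofs (see for instance [BP]). We then use Lemma 3.1 to contradict one of the remaining items.

We need some terminology.

- A set $y$ *fills* a block if it misses fewer than $K^3$ of its variables.
- It *uses* slot $j$ if it fills $X_{v,j}$ for some $v$.
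- Its *weight* is the number of tags that it contains plus the number of slots that it uses.
- Given a term $t$ and a leaf $\mu$, a function $g\in\mathcal G$ is *suitable* for $(t,\mu)$ if
$$g(\{a:x_{\bar v,j,a}\notin t\})=[K]$$
for all $v\in path(\mu)$ and $j\in[w]$ such that $t$ does not fill $X_{\bar v,j}$.

**Claim 2** *There are $a_1,\dots,a_w\in[N]$ and a set $T$ of tags such that, with*
$$A=T\cup\{x_{v,j,a}:a\ne a_j\},$$

1. *every term of $L$ contained in $A$ has weight less than $w$;*
2. *for every term $t$ of $L$ and every leaf $\mu$, some $g$ suitable for $(t,\mu)$ has $\tau_{\mu,g}\in T$.*

**Proof.** Choose the $a_j$ uniformly, and put each tag in $T$ with probability $1/K$, all independently.

If $t\subseteq A$, then every tag in $t$ lies in $T$. Moreover, if $t$ fills $X_{v,j}$, then $a_j$ must be one of the fewer than $K^3$ indices that $t$ misses in this block. That has probability at most $K^3/N=1/K$. Taking one filled block for each slot used, we see that a term of weight at least $w$ is contained in $A$ with probability at most $K^{-w}$. So the first property fails with probability at most $1/4$.

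Fix $t$ and $\mu$. By Lemma 4.1, at most a fraction $w^2/K\le1/2$ of $\mathcal G$ is not suitable. The probability that no suitable $g$ has $\tau_{\mu,g}\in T$ is therefore at most
$$(1-1/K)^{N^2/2}\le e^{-K^7/2}.$$
There are at most $K^{w+1}$ pairs $(t,\mu)$, so the second property fails with probability less than $1/4$. □

Fix such a set $A$. Call $y\subseteq A$ *regular* if it is free and there is a conflict-free set $P$ of leaves such that

(i) every tag in $y$ is a tag of a member of $P$;

(ii) for every slot $j$ used by $y$ there is $\lambda\in P$ such that all the blocks $X_{v,j}$ filled by $y$ have $v\in path(\lambda)$.

The empty set is regular, and so is every subset of a regular set. Let $(t,b)$ be the first item of $L$ whose term is regular. No earlier term is contained in a regular set, so
$$L(y)=b\quad\text{for every regular } y\supseteq t. \tag{4}$$

Let $P$ witness that $t$ is regular. We need only one leaf for each tag in $t$ and one for each slot that $t$ uses. By Claim 2 we may thus assume $|P|<w$, and there is a slot $j$ that $t$ does not use.

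By Lemma 3.1 there is a leaf $\mu$ with $par(\mu)=1-b$ that beats every member of $P$. In particular, $P'=P\cup\{\mu\}$ is conflict-free. By Claim 2 there is $g$ suitable for $(t,\mu)$ with $\tau_{\mu,g}\in T$. Put
$$y=t\cup U(\mu,g,j,a_j).$$
Then $y\subseteq A$.

**Claim 3** *The set $y$ is regular.*

**Proof.** Condition (i) holds for $P'$. The sets $y$ and $t$ agree on the blocks of all slots other than $j$. In slot $j$, the blocks filled by $y$ are exactly the $X_{v,j}$ with $v\in path(\mu)$. So (ii) holds for $P'$.

It remains to show that $y$ is free. Suppose that it contains a guard made of a tag $\tau_{\lambda,g'}$ and a subset of a block $X_{\bar v,j'}$, where $v\in path(\lambda)$. Then $\lambda\in P'$. Since $P'$ is conflict-free, $\bar v$ is on the path of no member of $P'$. Hence $y$ and $t$ agree on $X_{\bar v,j'}$, and by (ii) $t$ does not fill this block.

If $\tau_{\lambda,g'}\in t$, the guard is contained in $t$, which is impossible because $t$ is free. Otherwise $(\lambda,g')=(\mu,g)$. Since $g$ is suitable, $t$ misses a block variable of the guard, and so does $y$. This is again a contradiction. □

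The leaf $\mu$ is active in $y$. Every other active leaf has a tag in $t$, so it belongs to $P$ and is beaten by $\mu$. Thus $F(y)=par(\mu)=1-b$, which contradicts (4). □

### 5.3 Lists are not properly learnable

**Theorem 1** *There is a constant $c>0$ such that the following holds for all large $n$. Suppose that a learner, possibly randomized, learns every list of length at most $n$ on $n$ variables with probability at least $1/2$. Suppose that it uses membership queries, and equivalence queries with lists of length at most $n^{c\log n/\log\log n}$. Then it asks at least $2^{n^c}$ queries in the worst case.*

**Proof.** Take the largest $w$ for which $K^{16}\le n$. For large $n$ we have $K\ge n^{1/32}$ and $w=\Theta(\log n/\log\log n)$. So for a small enough $c$,
$$n^{c\log n/\log\log n}\le K^w/4,\qquad 2^{n^c}\le 2^{K-1}/K .$$
Add dummy variables to $F$ until there are $n$. Lemma 5.1 is unaffected. Lemma 5.2 remains true, since we can delete from a list the items that mention a dummy variable.

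By Lemma 5.2 every permitted hypothesis $h$ differs from $F$. Let $y(h)$ be the lexicographically first point where it does. Our teacher answers an equivalence query $h$ with $y(h)$ whenever this point is a counterexample for the actual target. Otherwise it gives any correct answer.

Suppose that the learner asks at most $q$ queries, and fix its coins. Run it for at most $q$ queries with the answers that correspond to $F$, stopping if it proposes a hypothesis that is not permitted. This run contains no "yes". Its membership queries and counterexamples form a set $Y$ of at most $q$ points.

Now draw the target $\mathbf L$ as in Lemma 5.1. With probability at least $1-qK2^{-K}$ it agrees with $F$ on all of $Y$. In that case the real run coincides with the run above, and the learner does not succeed.

Averaging over the coins, there is a list of length at most $K^{16}\le n$ on which the learner succeeds with probability at most $qK2^{-K}$. Hence $q\ge2^{K-1}/K$. □

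**Corollary 1** *Every proper learner for lists of length $n$ on $n$ variables takes time $n^{\Omega(\log n/\log\log n)}$. Moreover, lists do not have polynomial certificates.*

**Proof.** A learner must write down its hypotheses, so the first statement follows from Theorem 1. For the second, $F$ needs a list of superpolynomial length by Lemma 5.2. By Lemma 5.1, on every set of fewer than $2^K/K$ points it agrees with some list of length at most $n$. □

## 6 Learning lists in quasi-polynomial time

We now allow other hypotheses. The algorithm uses only one property of lists. For a boolean function $f$ on subsets of $[n]$, put
$$S_f(y)=\{j\in y: f(y-j)\ne f(y)\}.$$

**Definition 6.1** *A* lower cover *of $f$ is a family $\mathcal T$ of sets such that for every $y$ there is $t\in\mathcal T$ with $S_f(y)\subseteq t\subseteq y$.*

**Lemma 6.1** *The terms of a list form a lower cover of the function that it computes.*

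**Proof.** Let $t$ be the first term contained in $y$. If $j\in y\setminus t$, then $t$ is also the first term contained in $y-j$. So $j\notin S_f(y)$. □

### 6.1 The algorithm

Let $n\ge2$ and $\ell=\lceil\log n\rceil$. Split $[n]$ into two intervals whose sizes differ by at most one, and continue recursively down to singletons. This gives a binary tree of height $\ell$ with $n-1$ internal nodes. From now on an *interval* is a node of this tree. We order the intervals in post-order: those within the left child, then those within the right child, then the parent.

For each interval $I$ that is not a singleton and each $q\subseteq I$, the learner keeps a set $R_I(q)\subseteq q$ of *voters*. Initially $R_I(q)=q$, and only the entries that have changed are stored. The learner's working assumption is that, whenever $y\cap I=q$, most voters $j$ satisfy $f(y-j)=f(y)$. When this fails, the voters that were wrong are discarded, as in the halving algorithm [L].

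**Definition 6.2** *The* cores *of an interval are defined by induction.*

**Basis:** *Both subsets of a singleton are cores of it.*

**Step:** *Let $I$ have children $I'$ and $I''$. A set $q\subseteq I$ is a* candidate *of $I$ if $q\cap I'$ is a core of $I'$ and $q\cap I''$ is a core of $I''$. It is a* core *of $I$ if it is a candidate and $R_I(q)=\emptyset$.*

The empty set is a core of every interval. If $q$ is a core of $I$, then $q\cap J$ is a core of $J$ for every interval $J\subseteq I$. Sets of voters will only shrink, so a core remains a core.

The learner also stores $f(q)$ for every core $q$ of $[n]$. These data define the hypothesis.

**Definition 6.3** *If $y$ is a core of $[n]$, then $h(y)$ is the stored value. Otherwise, let $I(y)$ be the first interval $I$ such that $y\cap I$ is not a core of $I$. Put $R(y)=R_{I(y)}(y\cap I(y))$ and*
$$h(y)=\operatorname{Maj}\bigl(h(y-j):j\in R(y)\bigr),$$
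*with ties resolved in favour of 0.*

The interval $I(y)$ is not a singleton, and its children precede it. So $y\cap I(y)$ is a candidate that is not a core, and $R(y)$ is a nonempty subset of $y$. The recursion is therefore well founded.

The algorithm is the following.

*Learn*

1. Ask for $f(\emptyset)$ and store it.
2. Ask an equivalence query with $h$. If the answer is "yes", stop. Otherwise let $y$ be the counterexample.
3. Ask for $f(y-j)$ for every $j\in R(y)$. If $h(y-j)\ne f(y-j)$ for one of them, replace $y$ by $y-j$ and repeat this step.
4. Let $I=I(y)$ and $q=y\cap I$. Remove from $R_I(q)$ every $j$ with $f(y-j)\ne f(y)$. If $I=[n]$ and $R_I(q)$ is now empty, store $f(y)$. Go to step 2.

Throughout step 3 the point $y$ is a counterexample. So $f(y)=1-h(y)$ is known, and $y$ is not a core of $[n]$. We call an execution of step 4 an *update* of $(I,q)$.

An update creates at most one core, namely $q$. Indeed, any new candidate of the parent of $I$ is nonempty and has never been updated, so it still has voters. Hence the values at all cores of $[n]$ are always stored.

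**Lemma 6.2** *An update of $(I,q)$ removes at least half of $R_I(q)$. Hence each pair $(I,q)$ is updated at most $\ell+1$ times.*

**Proof.** When step 3 ends, $h(y-j)=f(y-j)$ for all $j\in R(y)$, and $h(y)\ne f(y)$. By Definition 6.3, at least half of the $j\in R(y)$ have $f(y-j)=h(y)$, and all of these are removed. Initially there are at most $n\le 2^\ell$ voters. □

### 6.2 Complexity

Suppose that $f$ has a lower cover $\mathcal T$ of size $m$. The learner knows neither $\mathcal T$ nor $m$. Put
$$B=(m+1)^{\ell+1}.$$

**Lemma 6.3** *At all times, every interval has at most $B$ cores.*

**Proof.** This is clear for singletons. Let $q$ be a core of a larger interval $I$, and let $y_1,\dots,y_r$ be the points at which $(I,q)$ was updated. Then $r\le\ell+1$, and $y_i\cap I=q$ for all $i$. Choose $t_i\in\mathcal T$ with $S_f(y_i)\subseteq t_i\subseteq y_i$.

Every element of $q$ was removed from $R_I(q)$ in one of these updates. So
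$$q\ \subseteq\ I\cap\bigcup_{i}S_f(y_i)\ \subseteq\ I\cap\bigcup_i t_i\ \subseteq\ I\cap\bigcup_i y_i\ \subseteq\ q .$$
Thus $q$ is the intersection of $I$ with a union of at most $\ell+1$ members of $\mathcal T$. There are at most $B$ such unions. □

It remains to show that $h$ can be evaluated quickly. The recursion tree of Definition 6.3 can be exponentially large, but it contains few distinct points.

**Lemma 6.4** *At all times and for every $y$, the recursion that defines $h(y)$ visits at most $(2nB^2)^\ell$ distinct points.*

**Proof.** For each interval $I$ we define a directed graph on the subsets of $I$. A core of $I$ has no successors. If $z$ is not a core, let $J\subseteq I$ be the first interval such that $z\cap J$ is not a core of $J$. The successors of $z$ are then the sets $z-j$ with $j\in R_J(z\cap J)$. For $I=[n]$ this is the graph of the recursion.

Let $V(I)$ be the largest number of vertices reachable from one vertex, itself included. We show by induction that $V(I)\le(2nB^2)^k$ if $I$ has height at most $k$.

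**Basis:** If $I$ is a singleton, $V(I)=1$.

**Step:** Let $I'$ and $I''$ be the left and right children of $I$, and let $V=\max(V(I'),V(I''))$. Call $z\cap I'$ and $z\cap I''$ the left and right halves of $z$. By the choice of the order, the edges leaving $z$ are of one of three kinds.

- If the left half is not a core, it moves along an edge of the graph of $I'$, and the right half stays fixed.
- If the left half is a core and the right half is not, the right half moves along an edge of the graph of $I''$, and the left half stays fixed.
- If $z$ is a candidate, one element of $z$ is removed.

Fix a starting vertex $z_0$. Let $z$ be reachable from it, and fix a path from $z_0$ to $z$.

Suppose first that no candidate occurs on the path strictly before $z$. Then one of two things holds. Either the right half of $z$ is that of $z_0$, and its left half is reachable from that of $z_0$. Or its left half is a core, and its right half is reachable from that of $z_0$. By Lemma 6.3 there are at most $V+BV$ such vertices.

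Otherwise, let $q$ be the last candidate on the path strictly before $z$, and let $q-j$ be the next vertex. The half of $q$ that does not contain $j$ is a core, and it stays fixed until the next candidate is reached. So $z$ consists of that half together with a set reachable, in the graph of the other child, from the other half of $q-j$. There are at most $B^2$ choices for $q$, at most $n$ for $j$, and then at most $V$ for $z$.

Hence $V(I)\le(1+B+nB^2)V\le2nB^2V$. □

**Theorem 2** *The algorithm* Learn *exactly learns every function on $n$ variables that has a lower cover of size $m\ge 2$. In particular, it learns every monotone term decision list of length $m$. It asks $m^{O(\log n)}$ membership and equivalence queries and runs in time $m^{O(\log^2n)}$. Each of its hypotheses can be evaluated, without queries, within the same time bound.*

**Proof.** Each counterexample causes one update, and only candidates are updated. By Lemma 6.3, each of the $n-1$ internal intervals has at most $B^2$ candidates during the whole run. By Lemma 6.2 there are at most $(n-1)B^2(\ell+1)$ counterexamples. So the algorithm stops, and it stops only on "yes".

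Each repetition of step 3 reduces $|y|$. A counterexample thus costs at most $n^2$ membership queries and $O(n^2)$ evaluations of $h$. Since $m\ge2$, we have $n\le m^{\log n}$ and $B=m^{O(\log n)}$, which gives the bound on the queries.

To evaluate $h$, record the value of each point when it is first computed. By Lemma 6.4 this takes time $(2nB^2)^{O(\ell)}=m^{O(\log^2 n)}$. □

By the simulation of equivalence queries with random examples [A], lists are therefore also PAC learnable with membership queries, under every distribution, in time $m^{O(\log^2n)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.

Theorem 2 applies to more than lists.

**Corollary 2** *Let $f=G(f_1,\dots,f_k)$, where $G$ is any boolean function and each $f_i$ is one of the following, with $m\ge2$:*

- *a list of length at most $m$;*
- *a decision tree with at most $m$ leaves, whose nodes test monotone terms;*
- *a function with a DNF and a CNF that have at most $m$ terms and clauses in total.*

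*Then* Learn *learns $f$ in time $m^{O(k\log^2n)}$.*

**Proof.** Each $f_i$ has a lower cover of size at most $m$. For lists this is Lemma 6.1. For a tree, take for each leaf the union of the terms answered "true" on the way to it. In the third case the cube is covered by at most $m$ subcubes on which $f_i$ is constant, and we take for each subcube the set of variables that it fixes to 1.

Finally, $S_f(y)\subseteq\bigcup_iS_{f_i}(y)$. So the unions of one member from each of the $k$ covers form a lower cover of $f$, of size at most $m^k$. □

## 7 Comparing the bounds and conclusions

The two theorems concern different kinds of hypotheses.

- Theorem 1 settles the proper case: the polynomial learnability of monotone DNF does not extend to monotone term decision lists, whatever polynomial increase in length is allowed. The obstacle is the form of the hypotheses. With arbitrary hypotheses and unlimited time, the halving algorithm needs only $O(mn)$ equivalence queries.
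- Theorem 2 shows that, with other hypotheses, the exponential dependence on the number of alternations in [TSM] and [Bs] can be avoided for this class. Its running time is quasi-polynomial, and we have not obtained a polynomial one.

Two questions remain.

1. Can lists be learned in polynomial time when the hypotheses are arbitrary circuits?
2. Can lists be learned properly in quasi-polynomial time, or at least with quasi-polynomially many queries and hypotheses of quasi-polynomial length?
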